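# The Cost of Unconditional Convergence in Linear and Nonexpansive Iterations for the Generalized Inverse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia, Chen, and Shan compute the generalized inverse from every initial point, and for every rank, by solving a KKT equation with matrix $(A^TA)^2$. For a matrix of norm one and condition number $\kappa$, their accelerated iteration takes order $\kappa^4$ steps. We ask whether a better formulation could avoid the fourth power. We prove that every stationary linear iteration with smooth coefficients, bounded states, affine output, and the same guarantee either needs order $\kappa^4$ steps in the worst case or amplifies perturbations of its state by order $\kappa$. For nonlinear, time-varying nonexpansive iterations with Lipschitz data, affine output, and linear convergence at one rank-deficient matrix, we prove a lower bound of order $\kappa^3$. An inverse-free acceleration scheme attains this bound without knowing $\kappa$ or the rank.

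**Keywords:** Generalized inverse, KKT equations, global convergence, nonexpansive iteration, lower bound

## I. INTRODUCTION

The generalized inverse $A^+$ gives the minimum-norm least-squares solution of a linear system of any shape and rank [1]. It is discontinuous wherever the rank changes. An iterative method whose steps depend continuously on $A$ must therefore produce a discontinuous limit.

Many iterative methods handle rank deficiency by restricting the initial point. Examples include gradient networks [2], Newton and hyperpower iterations [3], and randomized projection methods [4]. Xia, Chen, and Shan [5] avoid this restriction. They iterate on a multiplier $Y$ that solves $(A^TA)^2Y=A^T$ and return $X=A^TAY$. If $\|A\|=1$ and $\kappa=\|A^+\|$, their accelerated iteration takes order $\kappa^4$ steps, whereas gradient descent from zero takes order $\kappa^2$. Squaring the normal equations looks like an accident of their derivation. We ask whether it is forced by their guarantee.

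The closest lower bound known to us is due to Arjevani and Shamir [6]. They consider first-order methods whose coefficients depend on the problem only through a smoothness constant. For least squares, the linear rate of such a method cannot improve on the scale $\kappa^2$. Boche, Fono, and Kutyniok [7] study the computability of $A^+$ on Turing machines, where its discontinuity is also the obstacle. Neither result measures the cost of removing the initial condition.

In this paper, we determine that cost for two classes of methods. For smooth stationary linear iterations with bounded states, affine output, and uniformly bounded amplification, the optimal order is $\kappa^4$. Thus the accelerated iteration of [5] has the optimal exponent in this class, which allows any finite number of auxiliary variables and any smooth preconditioner. For nonexpansive iterations with affine output, under Lipschitz and linear convergence assumptions, the optimal order is $\kappa^3$. Newton and Krylov methods lie outside both classes and can be much faster.

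Section II bounds the conditioning of linear formulations of the problem. Section III proves the lower bounds for iterations. Section IV constructs the scheme of order $\kappa^3$. Section V examines the assumptions through four examples, and Section VI concludes.

## II. FORMULATIONS

Let $m,n\ge2$, and let $\|\cdot\|$ denote the Euclidean norm or the induced operator norm. Put $\mathcal B=\{A\in\mathbb R^{m\times n}:\|A\|\le1\}$ and $\kappa=\|A^+\|$. Smooth means $C^\infty$.

Consider the equations

$$M(A)y=f(A),\qquad X=G(A)y+g(A),\tag{1}$$

where $y\in\mathbb R^N$, $M(A)$ is a matrix, and $G(A):\mathbb R^N\to\mathbb R^{n\times m}$ is linear. Suppose that $M,f,G,g$ are Lipschitz on $\mathcal B$. We call (1) a *formulation* if, for every $A\in\mathcal B$, the first equation is solvable and every solution gives $X=A^+$.

After vectorization, the KKT equations of [5],

$$(A^TA)^2Y=A^T,\qquad X=A^TAY,\tag{2}$$

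are a formulation with $\|M^+\|=\kappa^4$. Zlobec's representation of $A^+$ [8] gives a formulation with $\|M^+\|=\kappa^3$:

$$A^TAA^TV=A^T,\qquad X=A^TV.\tag{3}$$

The matrix of (2) is positive semidefinite, while that of (3) generally is not.

Let $A_0$ be any rank-deficient matrix of norm one. Choose unit vectors $u,v$ with $A_0^Tu=0$ and $A_0v=0$. We call

$$A_s=A_0+suv^T$$

a *test line*. For small $s\ne0$,

$$A_s^+=A_0^++s^{-1}vu^T,\qquad \|A_s\|=1,\qquad \kappa=1/|s|.$$

If $A_0$ has rank $\min\{m,n\}-1$, these matrices have full rank.

We write $M_s=M(A_s)$, and similarly for the other data. The positive constants $c,C$ may change from line to line. They may depend on the method and the test line, but not on $s$ or the iteration number.

**Lemma 1.** For every formulation and test line, there are a vector $\bar y$ and a linear map $\Lambda$, independent of $s$, such that

$$f_s=M_s\bar y+\phi_s,\qquad G_s=\Lambda M_s+\Gamma_s,\qquad \|\phi_s\|+\|\Gamma_s\|\le C|s|.$$

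**Proof.** Choose $\bar y$ with $M_0\bar y=f_0$. All solutions at $A_0$ have the same output, so $G_0$ vanishes on $\ker M_0$. Hence $G_0=\Lambda M_0$ with $\Lambda=G_0M_0^+$. The remainders $\phi_s$ and $\Gamma_s$ are Lipschitz and vanish at $s=0$. ∎

The next lemma says that stable eigenvalues leave the unit circle at even order. This principle is familiar from difference schemes [9], and related uses of Puiseux series appear in [10].

**Lemma 2.** Let $T_s$ be a smooth family of $N\times N$ matrices with spectral radius at most one for all real $s$ near zero. Let $r\in\{2,4\}$. For small $s\neq0$, each eigenvalue $\lambda$ of $T_s$ satisfies

$$1-|\lambda|\ge c|s|^{r-2}\qquad\text{or}\qquad 1-|\lambda|\le C|s|^r.\tag{4}$$

**Proof.** Let $\tilde T_s$ be the Taylor polynomial of degree $rN$. By Elsner's inequality [11], every eigenvalue of either matrix lies within

$$(\|T_s\|+\|\tilde T_s\|)^{1-1/N}\|T_s-\tilde T_s\|^{1/N}=O(|s|^r)$$

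of an eigenvalue of the other. Thus $\tilde T_s$ has spectral radius at most $1+C|s|^r$, and it suffices to prove (4) for $\tilde T_s$.

By Puiseux's theorem [12, Chapter II], there is an integer $\ell\ge1$ such that the eigenvalues of $\tilde T_{w^\ell}$ are given by $N$ holomorphic functions near $w=0$. Let $\lambda(w)$ be one of them. If $|\lambda(0)|<1$, the first alternative holds. Otherwise $|\lambda(0)|=1$, and we can write

$$\log|\lambda(w)|=\operatorname{Re}\sum_{j\ge1}a_jw^j.$$

Real values of $s$ correspond to $w=t\zeta$, where $t=|s|^{1/\ell}$ and $\zeta^{2\ell}=1$. For every such $\zeta$,

$$\sum_{j\ge1}t^j\operatorname{Re}(a_j\zeta^j)\le Ct^{r\ell}.\tag{5}$$

If $\operatorname{Re}(a_j\zeta^j)=0$ for all $j<r\ell$ and all $\zeta$, the second alternative holds.

Otherwise, take the least $j<r\ell$ for which one of these numbers is nonzero. By (5), $\operatorname{Re}(a_j\zeta^j)\le0$ for every $\zeta$, so their sum is negative. But $\sum_\zeta\zeta^j=0$ unless $2\ell$ divides $j$. Therefore $j/\ell$ is an even integer at most $r-2$, every $\zeta^j$ equals one, and $\operatorname{Re}a_j<0$. This gives the first alternative. ∎

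**Theorem 1.** Fix a formulation and a test line. For all small $s\ne0$:

(i) $\|M_s^+\|\ge c\kappa^3$.

(ii) If $M$ is smooth and is symmetric positive semidefinite throughout $\mathcal B$, then $\|M_s^+\|\ge c\kappa^4$.

These exponents are attained by (3) and (2), respectively.

**Proof.** Since $\phi_s$ lies in the range of $M_s$, the vector $\bar y+M_s^+\phi_s$ solves $M_sy=f_s$. Lemma 1 gives

$$A_s^+=g_s+G_s\bar y+\Lambda\phi_s+\Gamma_sM_s^+\phi_s.$$

Thus $|s|^{-1}\le C+Cs^2\|M_s^+\|$, which proves (i).

For (ii), let $\mu$ be the least positive eigenvalue of $M_s$. By (i), $\mu\le C|s|^3$. Apply Lemma 2 with $r=4$ to $(I+M_s)^{-1}$. The eigenvalue $(1+\mu)^{-1}$ cannot satisfy the first alternative for small $s$. Hence $\mu\le Cs^4$. ∎

## III. LOWER BOUNDS FOR ITERATIVE METHODS

We first consider stationary linear iterations

$$y_{k+1}=T(A)y_k+f(A),\qquad X_k=G(A)y_k+g(A),\tag{6}$$

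where $y_k\in\mathbb R^N$, $T$ is smooth, and $f,G,g$ are Lipschitz. Multistep methods take this form when their states are stacked.

We call (6) *unconditionally convergent* if, for every $A\in\mathcal B$ and every $y_0$, the sequence $y_k$ is bounded and $X_k\to A^+$. Subtracting two orbits then shows that the *amplification*

$$K(A)=\sup_{k\ge0}\|T(A)^k\|$$

is finite. Fix $0<\theta<1$ and $R>0$. For any method, the *settling time* $\tau$ is the least integer $q\ge0$ such that

$$\|X_k-A^+\|\le\theta\|A^+\|\qquad\text{for all }k\ge q.$$

For comparison, the accelerated iteration of [5] is

$$Y_{k+1}=Y_k+(I+B)^{-1}(A^T-BY_k),\qquad X_k=A^TAY_k,\tag{7}$$

where $B=(A^TA)^2$. It has $K=1$ and $X_k-A^+=(I+B)^{-k}(X_0-A^+)$. The columns of $X_0-A^+$ lie in the range of $A^T$, so $\tau=O(\kappa^4)$ for bounded initial states.

**Remark 1.** Sampling a linear recurrent network $\dot y=f(A)-M(A)y$ with smooth data gives (6) with $T=e^{-M}$. If $M+M^T$ is positive semidefinite, then $K=1$. This includes the primal-dual network of every convex quadratic program with equality constraints and smooth data.

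A slow eigenvalue alone does not bound $\tau$, since its mode might be unexcited or invisible in the output. We handle this with a lemma in the spirit of Turán's power sum estimates [13]. Let $S$ denote the shift, $(Se)_k=e_{k+1}$.

**Lemma 3.** For every $J\ge1$ and $\theta\in(0,1)$, there is $\delta\in(0,1-\theta)$ with the following property. Suppose that a scalar sequence $(e_k)_{k\ge0}$ satisfies $\prod_{i=1}^J(S-\lambda_i)e=0$, where $|\lambda_i|\le1$. Then no positive integers $p,q$ satisfy all three conditions:

1. For each $i$, either $|\lambda_i|^p\le\delta$ or $|\lambda_i|^q\ge1-\delta$.
2. $|e_k-1|\le\delta$ for $0\le k\le Jp$.
3. $|e_k|\le\theta$ for $k\ge q$.

**Proof.** Suppose there are counterexamples with $\delta\to0$. After passing to a subsequence and renumbering, the roots with $|\lambda_i|^p\le\delta$ are $\lambda_1,\dots,\lambda_h$, with $h$ fixed. Put

$$\tilde e=\prod_{i\le h}(S^p-\lambda_i^p)e,\qquad w_j=\tilde e_{jq}.$$

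The product has leading term $S^{hp}$, and the absolute values of its other coefficients sum to at most $(1+\delta)^J-1$. Conditions 2 and 3 give

$$w_0\to1,\qquad |w_j|\le\theta(1+\delta)^J\quad(j\ge1).$$

Since $z-\lambda$ divides both $z^p-\lambda^p$ and $z^q-\lambda^q$, we also have $\prod_{i>h}(S-\lambda_i^q)w=0$.

A diagonal subsequence yields a limit sequence $w^*$ with $w_0^*=1$ and $|w_j^*|\le\theta$ for $j\ge1$. By condition 1, it satisfies, from index zero onward, a recurrence whose roots all have modulus one. A bounded solution of such a recurrence is a finite sum $w_j^*=\sum_i b_i\zeta_i^j$ with $|\zeta_i|=1$.

By Dirichlet's approximation theorem, there are $j\ge1$ for which all $\zeta_i^j$ are arbitrarily close to one. Then $w_j^*$ is arbitrarily close to $w_0^*=1$, a contradiction. ∎

**Theorem 2.** Fix an unconditionally convergent iteration (6) and a test line. There is $c>0$ such that, for all small $s\ne0$ and every initial state with $\|y_0\|\le R$, the iteration at $A_s$ satisfies:

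(i) $\tau\ge c\kappa^2$.

(ii) Either $K(A_s)\ge c\kappa$ or $\tau\ge c\kappa^4$.

In particular, $K(A_s)^2\tau$ is at least a constant multiple of $\kappa^4$. If $K$ is bounded on $\mathcal B$, so is $\kappa^4/\tau$ as $s\to0$, and (7) attains this order.

**Proof.** Put $M=I-T$. For any orbit,

$$M\Big(\frac1k\sum_{j<k}y_j\Big)=f-\frac{y_k-y_0}{k}.$$

The orbit is bounded, so $f$ lies in the range of $M$. Every solution of $My=f$ is a constant orbit and therefore has output $A^+$. Thus $(M,f,G,g)$ is a formulation. Also, $T$ has spectral radius at most one, since $K$ is finite.

By Lemma 1, $y_{k+1}-\bar y=T_s(y_k-\bar y)+\phi_s$. Using $M_s\sum_{j<k}T_s^j=I-T_s^k$, we obtain

$$X_k=g_s+G_s\bar y+G_sT_s^k(y_0-\bar y)+\Lambda(I-T_s^k)\phi_s+\Gamma_s\sum_{j<k}T_s^j\phi_s.$$

Since $K\ge1$, it follows that

$$\|X_k\|\le CK(A_s)(1+ks^2).\tag{8}$$

Define

$$e_k=s\,v^T(A_s^+-X_k)u=1-s\,v^TX_ku.$$

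Then $|e_k|\le\theta$ for $k\ge\tau$, and $|e_k-1|\le|s|\|X_k\|$. Since $y_{k+1}-y_k=T_s^k(y_1-y_0)$, the Cayley–Hamilton theorem gives a recurrence for $e$ of order $J=N+1$. Its roots are $1$ and the eigenvalues of $T_s$.

Take $\delta$ from Lemma 3. For $r\in\{2,4\}$, let $c_r,C_r$ be the constants in (4), and put

$$p=\left\lceil c_r^{-1}|s|^{2-r}\ln(1/\delta)\right\rceil.$$

We claim that

$$|s|\max_{k\le Jp}\|X_k\|\le\delta\quad\Longrightarrow\quad\tau>\frac{\delta}{C_r|s|^r}.\tag{9}$$

The hypothesis gives condition 2 of Lemma 3. It also gives $\tau\ge1$, because $\delta<1-\theta$. Condition 3 holds with $q=\tau$.

A root satisfying the first alternative of (4) has $|\lambda|^p\le\delta$. Every other root has $|\lambda|^\tau\ge1-C_r\tau|s|^r$. If the conclusion of (9) failed, condition 1 would hold too, contradicting Lemma 3. This proves (9).

For $r=2$, the integer $p$ is independent of $s$. The outputs $X_0,\dots,X_{Jp}$ are then uniformly bounded, because the coefficients and initial states are. Hence (9) proves (i).

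For $r=4$, we have $p=O(s^{-2})$, so (8) gives $\|X_k\|\le CK(A_s)$ for $k\le Jp$. The hypothesis of (9) therefore holds unless $K(A_s)>\delta/(C|s|)$. This proves (ii). ∎

We next allow nonlinear and time-varying methods in any normed space:

$$y_{k+1}=F_k(A,y_k),\qquad X_k=H(A,y_k).$$

On a test line, assume that there are constants $L\ge1$, $0<\rho<1$, and $d\ge1$ such that the following hold for all small $s$ and all $k,y,y'$.

(a) The map $F_k(A_s,\cdot)$ is nonexpansive in a norm $\|\cdot\|_s$, independent of $k$, with $L^{-1}\|y\|\le\|y\|_s\le L\|y\|$.

(b) $\|F_k(A_s,y)-F_k(A_0,y)\|\le L|s|(1+\|y\|)$.

(c) There is a nonempty set $\mathcal S$ of common fixed points of the maps $F_k(A_0,\cdot)$, on which $H(A_0,\cdot)=A_0^+$, such that

$$\operatorname{dist}(F_k(A_0,y),\mathcal S)\le\rho\operatorname{dist}(y,\mathcal S).$$

(d) The output satisfies

$$\|H(A_s,y)-H(A_0,y')\|\le L(1+\|y\|+\|y'\|)^{d-1}\big(\|y-y'\|+|s|(1+\|y\|)\big).$$

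Condition (d) holds if $H$ is a polynomial of degree $d$ in $y$ with coefficients Lipschitz in $A$. An affine output has $d=1$.

**Theorem 3.** Assume (a)–(d). For all small $s\ne0$ and every $\|y_0\|\le R$, any iterate with $\|X_k-A_s^+\|\le\theta\|A_s^+\|$ satisfies

$$k\ge c\kappa^{1+2/d}.$$

In particular, an affine output requires at least $c\kappa^3$ steps.

**Proof.** Fix $\bar y\in\mathcal S$ and put $\omega_k=1+k|s|$. By (a) and (b),

$$\|y_{k+1}-\bar y\|_s\le\|y_k-\bar y\|_s+L^2|s|(1+\|\bar y\|).$$

Hence $1+\|y_k\|\le C\omega_k$. Let $\Delta_k=\operatorname{dist}(y_k,\mathcal S)$. By (b) and (c), $\Delta_{k+1}\le\rho\Delta_k+C|s|\omega_k$, and so

$$\Delta_k\le C(\rho^k+|s|\omega_k).$$

Choose $y'\in\mathcal S$ with $\|y_k-y'\|\le\Delta_k+|s|$. Then $\|y'\|\le C\omega_k$. Since $(1+k)^{d-1}\rho^k$ is bounded, (d) gives

$$\|X_k-A_0^+\|\le C\omega_k^{d-1}(\rho^k+|s|\omega_k)\le C+C|s|\omega_k^d.$$

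The required accuracy implies $\|X_k\|\ge(1-\theta)/|s|$. For small $s$ this forces $\omega_k^d\ge cs^{-2}$, and hence $k\ge c|s|^{-1-2/d}$. ∎

## IV. ACCELERATION SCHEME

To attain the order $\kappa^3$ with polynomial coefficients, we embed (3) in a skew-symmetric system and add damping that decreases with time. The step is Korpelevich's extragradient step [14]. Vanishing damping is a familiar feature of accelerated gradient methods [15].

For $0<\epsilon\le1$, put

$$D=A^TAA^T,\qquad Q(\epsilon)=\begin{pmatrix}\epsilon A^TA&D\\-D^T&0\end{pmatrix},\qquad b=\begin{pmatrix}A^T\\0\end{pmatrix},\qquad Z=\begin{pmatrix}U\\V\end{pmatrix},$$

where $U\in\mathbb R^{n\times m}$ and $V\in\mathbb R^{m\times m}$.

**Accelerated iterative algorithm.** Let $A\in\mathcal B$ and choose any $Z_0$. For $k=0,1,\dots$

(i) Set $\epsilon_k=2^{-j}$, where $8^j\le k+1<8^{j+1}$.

(ii) Compute

$$\hat Z_k=Z_k+\tfrac14\big(b-Q(\epsilon_k)Z_k\big),\qquad Z_{k+1}=Z_k+\tfrac14\big(b-Q(\epsilon_k)\hat Z_k\big).\tag{10}$$

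(iii) When an output is needed, return $X_k=A^TV_k$.

Once $A^TA$ and $D$ are formed, each step uses six matrix products and no inversion.

**Theorem 4.** (i) For every nonzero $A\in\mathcal B$, each step of (10) is nonexpansive in the Frobenius norm. For every $Z_0$, the sequence $Z_k$ converges, and

$$\|X_k-A^+\|\le\sqrt3\,(\kappa+\|Z_0\|)\exp\Big(-\frac1{37}\Big(\frac{k}{\kappa^3}\Big)^{2/3}\Big).\tag{11}$$

(ii) On every test line, the scheme satisfies (a)–(d) with $d=1$. Hence the exponent three in Theorem 3 is optimal.

**Proof.** The matrix $Z^*$ with blocks $U^*=0$ and $V^*=(AA^T)^+$ solves $Q(\epsilon)Z=b$ for every $\epsilon$. One step multiplies $Z-Z^*$ by $E=I-W+W^2$, where $W=Q(\epsilon)/4$. We have $\|W\|\le1/2$, and $W+W^T$ is positive semidefinite.

For a complex vector $x$, put $\hat x=(I-W)x$. Expanding $Ex=x-W\hat x$ gives

$$\|Ex\|^2=\|x\|^2-2\operatorname{Re}\langle W\hat x,\hat x\rangle-\|Wx\|^2+\|W^2x\|^2.\tag{12}$$

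In particular,

$$\|Ex\|^2\le\|x\|^2-\tfrac34\|Wx\|^2,\tag{13}$$

which proves nonexpansiveness.

Write $A=\sum_i\sigma_iu_iv_i^T$, with positive singular values $\sigma_i$. The space $\mathbb R^{n+m}$ is the orthogonal sum of $\mathcal N=\ker A\times\ker A^T$ and the planes $\mathcal P_i$ spanned by $(v_i,0)$ and $(0,u_i)$. On $\mathcal N$ we have $E=I$. Each plane is invariant, and on a plane with singular value $\sigma$,

$$W=\frac{\sigma^3}{4}\begin{pmatrix}\eta&1\\-1&0\end{pmatrix},\qquad \eta=\frac{\epsilon}{\sigma}.\tag{14}$$

Suppose that $\epsilon\le\sigma$. The roots $\nu,\bar\nu$ of $\nu^2-\eta\nu+1=0$ have modulus one. The eigenvectors $(\nu,-1)$ and $(\bar\nu,-1)$ of (14) have a Gram matrix with eigenvalues $2\pm\eta$. The eigenvector matrix therefore has condition number at most $\sqrt3$.

Each eigenvalue $z$ of (14) has $|z|\le1/4$ and $\operatorname{Re}z=\epsilon\sigma^2/8$. By (12),

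$$|1-z+z^2|^2\le1-2|1-z|^2\operatorname{Re}z\le e^{-\epsilon\sigma^2/8}.$$

Thus, on this plane,

$$\|E^\ell\|\le\sqrt3\,e^{-\ell\epsilon\sigma^2/16}.\tag{15}$$

Let $\Pi_k$ be the product of the first $k$ step matrices. If $k\ge64\sigma^{-3}$, choose $j$ with $8^{j+1}\le k<8^{j+2}$. Then $2^j>k^{1/3}/4\ge1/\sigma$, and $\Pi_k$ contains $7\cdot8^j$ consecutive steps with $\epsilon=2^{-j}$. Apply (15) to these steps and (13) to the others. This gives

$$\|\Pi_k|_{\mathcal P_i}\|\le\sqrt3\,e^{-7\cdot4^j\sigma^2/16}\le\sqrt3\,e^{-k^{2/3}\sigma^2/37}.$$

For $k<64\sigma^{-3}$, the last expression exceeds one, so it is still an upper bound. Hence $\Pi_k$ has norm at most

$$\beta_k=\sqrt3\,e^{-k^{2/3}/(37\kappa^2)}$$

on $\mathcal N^\perp$. It follows that $\Pi_k$ tends to the projector onto $\mathcal N$, and $Z_k$ converges.

Now

$$X_k-A^+=\begin{pmatrix}0&A^T\end{pmatrix}\Pi_k(Z_0-Z^*).$$

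The first factor annihilates $\mathcal N$, so the term containing $Z_0$ has norm at most $\beta_k\|Z_0\|$. The term containing $Z^*$ has the form $\sum_i t_i\sigma_i^{-1}v_iu_i^T$ with $|t_i|\le\beta_k$. Its norm is at most $\beta_k\kappa$. This proves (11).

For (ii), condition (a) has been proved. Conditions (b) and (d) hold because the step and output are affine in $Z$ and polynomial in $A$ and $\epsilon\in(0,1]$.

At $A_0$, let $\mathcal S$ consist of all $Z$ for which the columns of $Z-Z^*$ lie in $\mathcal N$. These are fixed points with output $A_0^+$. The block (14) has determinant $\sigma^6/16$ and norm at most $1/2$, so its least singular value is at least $\sigma^6/8$ for every $\epsilon$. Thus (13) gives (c). Finally, (11) gives $\tau=O(\kappa^3)$ for bounded initial states. ∎

**Remark 2.** If $\kappa$ is known, the fixed choice $\epsilon=1/\kappa$ gives the linear convergence factor $\sqrt3\,e^{-k/(16\kappa^3)}$ by (15). This is consistent with Theorem 2, which concerns one fixed iteration as $\kappa\to\infty$. It shows that the constants in that theorem cannot be chosen uniformly over all iterations.

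## V. ILLUSTRATIVE EXAMPLES

The following examples are evaluated exactly by the singular value decomposition. Settling times refer to the zero initial state.

**Example 1.** Consider a two-stage iteration, similar in structure to the extended Kaczmarz method [16]:

$$U_{k+1}=U_k+A^T(I-AU_k),\qquad V_{k+1}=V_k+A(U_k-A^TV_k),\qquad X_k=A^TV_k.$$

It has the fixed point $(A^+,(AA^T)^+)$. Its iteration matrix is the identity on $\mathcal N$. On a plane with singular value $\sigma$, its $k$th power is

$$\begin{pmatrix}(1-\sigma^2)^k&0\\k\sigma(1-\sigma^2)^{k-1}&(1-\sigma^2)^k\end{pmatrix}.$$

The iteration is therefore unconditionally convergent, with $K\le1+\kappa$. The relative output error in this singular direction is

$$(1-\sigma^2)^k+k\sigma^2(1-\sigma^2)^{k-1},$$

so $\tau=O(\kappa^2)$. Thus Theorem 2(i) and the amplification threshold in Theorem 2(ii) are both sharp.

**Example 2.** Let $P=(A^TA)^{1/2}$, which is Lipschitz in $A$ [17]. The equations $P^3Y=A^T$, $X=PY$ form a positive semidefinite formulation. The iteration

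$$Y_{k+1}=Y_k+A^T-P^3Y_k$$

converges for every initial state, with $K=1$ and $\tau=O(\kappa^3)$. On a test line, $P_s^3=P_0^3+|s|^3vv^T$, which has no third derivative at zero. Smoothness therefore cannot be dropped from Theorem 1(ii) or Theorem 2(ii).

**Example 3.** Urquhart's formula [18] expresses $A^+$ as $VAU$, where $A^TAU=A^T$ and $VAA^T=A^T$. It suggests the iteration

$$U_{k+1}=U_k+A^T(I-AU_k),\qquad V_{k+1}=V_k+(I-V_kA)A^T,\qquad X_k=V_kAU_k.$$

This method satisfies (a)–(d) with $d=2$. Its output in a singular direction is $\sigma^{-1}(1-(1-\sigma^2)^k)^2$, so $\tau=O(\kappa^2)$. Hence Theorem 3 is also sharp for $d=2$, and Theorem 2(ii) needs the output to be affine.

**Example 4.** The gradient iteration $X_{k+1}=X_k+A^T(I-AX_k)$ has $K=1$ and $\tau=O(\kappa^2)$, but it retains the component of $X_0$ in $\ker A$. The variant

$$V_{k+1}=V_k+I-AA^TV_k,\qquad X_k=A^TV_k$$

has the same speed, and its output converges to $A^+$ from every initial state. However, $A^Tu=0$ implies $u^TV_k=u^TV_0+ku^T$, so its state can be unbounded. Both requirements in the definition of unconditional convergence are therefore needed.

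**TABLE I. Settling times at fixed relative accuracy**

| Method | Order of $\tau$ | Relation to the lower bounds |
|---|---|---|
| Iteration (7), from [5] | $\kappa^4$ | Attains Theorem 2(ii) with $K=1$ |
| Scheme (10) | $\kappa^3$ | Attains Theorem 3 with $d=1$ |
| Example 1 | $\kappa^2$ | Amplification of order $\kappa$ |
| Example 2 | $\kappa^3$ | Nonsmooth coefficients |
| Example 3 | $\kappa^2$ | Attains Theorem 3 with $d=2$ |
| Example 4 | $\kappa^2$ | Restricted initial point or unbounded state |

## VI. CONCLUSION

We asked whether the fourth power in the KKT formulation of the generalized inverse can be avoided. No smooth positive semidefinite formulation avoids it. Neither does any smooth stationary linear iteration with affine output that converges unconditionally and has uniformly bounded amplification. The requirement to handle a rank-deficient matrix slows such an iteration even on nearby matrices of full rank. Time-varying damping reduces the order to $\kappa^3$, which is optimal among nonexpansive iterations satisfying (a)–(d) with affine output.
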